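# The Least Degree and Conditioning of Auxiliary Matrices for Generalized Conjugate-Gradient Acceleration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ORTHOMIN and ORTHORES accelerations of a basic iterative method with splitting matrix $Q$ call for a symmetric positive definite matrix $Y$ such that $YQ^{-1}A$ is positive real. We study the cost of $Y$ when $A$ and $Q$ are positive real and neither need be symmetric. Suppose their skew parts have relative sizes at most $\alpha$ and $\beta$, where $\alpha,\beta>0$ are fixed and $\alpha\beta<1$, and their symmetric parts have relative condition number at most $\kappa$. We consider polynomial formulas for $Y$ in $A$, $Q^{\pm1}$ and their transposes that are valid for all such pairs. The least possible degree in $A,A^T$ is asymptotic to $(\ln\kappa)/\mu$ as $\kappa\to\infty$, where $\mu$ is the Grötzsch ring function at $\alpha\beta$. Among formulas of degree $\kappa^{o(1)}$, the least worst-case condition number of $Y$ relative to the symmetric part of $Q$ is $\exp[(1+o(1))(\ln\kappa)^2/(2\mu)]$. A condition number polynomial in $\kappa$ requires degree at least $\kappa^{1/2-o(1)}$. The logarithmic degree is already necessary for the block Jacobi method with blocks of order two.

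## 1. INTRODUCTION

Let the real nonsingular system

$$Au=b \tag{1.1}$$

be solved by accelerating the basic method $u^{(j+1)}=u^{(j)}+\delta^{(j)}$, where $\delta^{(j)}=Q^{-1}(b-Au^{(j)})$ is the pseudoresidual. We put $B=Q^{-1}A$ and denote the symmetric part of a matrix $M$ by $M_S$. The matrix $M$ is *positive real* (PR) if $M_S$ is symmetric and positive definite (SPD).

Young and Jea [17] developed three forms of generalized conjugate-gradient acceleration: ORTHODIR, ORTHOMIN and ORTHORES. For the fully orthogonal versions of the last two they need an auxiliary matrix $Y$ such that

$$Y\ \text{is SPD}\qquad\text{and}\qquad YB\ \text{is PR}. \tag{1.2}$$

This is their Condition (b). Their Condition (a) asks that $Y$ vary continuously and that $YB$ be SPD at a symmetrizable reference problem, so that ordinary conjugate-gradient acceleration is recovered there. They show that (1.2) holds with $Y=Q$ if $Q$ is SPD and $A$ is PR, and with $Y=A$ if $A$ is SPD and $Q$ is PR [17, Sec. 8]. For splittings in which neither matrix is symmetric, they obtain (1.2) by continuity in an unspecified neighborhood of the reference problem.

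The convergence theory based on (1.2) is due to Eisenstat, Elman and Schultz [7]. The choice $Y=Q$ for SPD splitting matrices was developed further by Starke [15], Chan, Chow, Saad and Yeung [4], Spillane [13], and Spillane and Szyld [14]. Cai and Widlund [3] verified (1.2) in an energy inner product for certain nonsymmetric Schwarz methods with a sufficiently fine coarse mesh. Pestana and Wathen [11] and Matalon and Spillane [10] studied inner products adapted to a given nonsymmetric problem. By Lyapunov's theorem, some $Y$ satisfies (1.2) exactly when all eigenvalues of $B$ have positive real part. To our knowledge, it has not been determined how cheaply such a $Y$ can be formed when $A$ and $Q$ are both nonsymmetric.

We answer this question for auxiliary matrices given by polynomial formulas in $A$, $Q^{\pm1}$ and their transposes. The definitions and the main theorem are in Sec. 2. In Sec. 3 we construct a formula whose degree is logarithmic in the condition number, under the weakest bound on the two asymmetries that guarantees the existence of any $Y$. In Sec. 4 we show that this degree is asymptotically optimal, including the constant. The proof produces one system and one starting vector on which ORTHOMIN and ORTHORES fail at the first step for all formulas of appreciably lower degree. In Sec. 5 we show that every inexpensive formula is superpolynomially ill-conditioned, again with the sharp constant. Two block iterative methods are treated in Sec. 6.

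Several of the tools are borrowed. Section 3 uses the multiplier method of stability theory (Brockett and Willems [2]; see [12] for sector conditions on matrices), in the two-variable polynomial form of Willems and Trentelman [16]. Lyapunov functions containing higher derivatives of the state appear also in [6]. The theta functions are those of Zolotarev's approximation problem [1]. The weights in Sec. 4 are discrete Stieltjes–Wigert weights [5], and compression to a subspace containing all short words is a standard device in noncommutative positivity [8].

Exact arithmetic is assumed throughout. The lower bounds are worst-case statements about formulas. They do not cover, for example, a diagonal scaling computed from the individual entries of $A$.

## 2. ADMISSIBLE FORMULAS

We write $(u,v)=v^*u$, and $\|\cdot\|$ is the Euclidean or spectral norm. A PR matrix $M$ has *asymmetry at most* $\alpha$ if, for all real $u,v$,

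$$|((M-M_S)u,v)|\le\alpha\,(Mu,u)^{1/2}(Mv,v)^{1/2}. \tag{2.1}$$

Equivalently, for all complex $z$,

$$|\operatorname{Im}(Mz,z)|\le\alpha\operatorname{Re}(Mz,z). \tag{2.2}$$

Let $\mathcal F=\mathcal F(\alpha,\beta,\kappa)$ be the family of pairs $(A,Q)$, of any order, such that $A$ has asymmetry at most $\alpha$, $Q$ has asymmetry at most $\beta$, and

$$\kappa^{-1}Q_S\le A_S\le Q_S. \tag{2.3}$$

The upper bound in (2.3) only fixes the scaling of $Q$.

Each eigenvalue of $B$ is a quotient $(Az,z)/(Qz,z)$. If $\alpha\beta<1$, then $\arctan\alpha+\arctan\beta<\pi/2$, so all eigenvalues have positive real part. Suppose instead that $\alpha\beta\ge1$, and let $J_0$ be the plane rotation through $\pi/2$. For $A=I+\alpha J_0$ and $Q=I-\beta J_0$ the eigenvalues have real part $(1-\alpha\beta)/(1+\beta^2)\le0$, and (1.2) is impossible. We therefore assume from now on that $\alpha,\beta>0$ and $\alpha\beta<1$.

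A *formula* is a real linear combination of words in the letters

$$A,\quad A^T,\quad Q,\quad Q^T,\quad Q^{-1},\quad Q^{-T},\quad Q_S^{-1}.$$

The empty word stands for $I$. The *degree* is the largest number of letters $A,A^T$ in any one word. Thus operations with $Q$ are free, and a fixed linear procedure using $d$ products with $A$ or $A^T$ has degree at most $d$.

A formula $Y$ is *admissible* if its value satisfies (1.2) for every pair in $\mathcal F$. Its coefficients may depend on $\alpha,\beta,\kappa$. We let $\operatorname{cond}Y$ be the supremum over $\mathcal F$ of the ratio of the extreme eigenvalues of $Q_S^{-1}Y$.

For $0<q<1$ define, with sums over the integers,

$$\theta_0=\sum_{r\text{ even}}q^{r^2/2},\qquad \theta_1=\sum_{r\text{ odd}}q^{r^2/2},\qquad k(q)=\frac{\theta_1^2}{\theta_0^2}.$$

We shall use Jacobi's product formula [1],

$$\Theta(\phi):=\sum_j q^{j^2}e^{ij\phi}=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos\phi+q^{4j-2}).$$

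It gives $0<\Theta(\pi)\le\Theta(\phi)\le\Theta(0)$. Since $j^2+l^2=\frac12(j+l)^2+\frac12(j-l)^2$, we have $\Theta(0)^2=\theta_0^2+\theta_1^2$ and $\Theta(\pi)^2=\theta_0^2-\theta_1^2$. Hence

$$k(q)=\frac{\Theta(0)^2-\Theta(\pi)^2}{\Theta(0)^2+\Theta(\pi)^2}. \tag{2.4}$$

By the product formula, $k(q)$ increases continuously and strictly from $0$ to $1$. We define $\mu$ by

$$\mu(k(q))=\ln(1/q).$$

This is the Grötzsch ring function $\mu(k)=\pi K'(k)/(2K(k))$, where $K,K'$ are the complete elliptic integrals. For small $k$ it is close to $\ln(4/k)$.

**THEOREM 2.1.** *Fix $\alpha,\beta>0$ with $\alpha\beta<1$, and let $\mu=\mu(\alpha\beta)$.*

(i) *As $\kappa\to\infty$, there are admissible formulas with*

$$\deg Y\le(1+o(1))\frac{\ln\kappa}{\mu},\qquad \ln\operatorname{cond}Y\le(1+o(1))\frac{(\ln\kappa)^2}{2\mu},$$

*for which $YB$ is SPD whenever $A$ and $Q$ are symmetric.*

(ii) *As $\kappa\to\infty$, every admissible formula has degree at least $(1-o(1))(\ln\kappa)/\mu$.*

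(iii) *Every admissible formula of degree at most $d$, where $d\ge1$, satisfies*

$$\ln\operatorname{cond}Y\ge(1-o(1))\frac{[\ln(\kappa/d^2)]^2}{2\mu}\qquad\text{as }\kappa/d^2\to\infty .$$

Thus one family of formulas is asymptotically optimal both in degree and, among formulas of degree $\kappa^{o(1)}$, in $\ln\operatorname{cond}Y$.

The three parts follow from Theorem 3.1, Corollary 4.3 and Theorem 5.2, respectively, on letting $k(q)$ tend to $\alpha\beta$. In Secs. 3–5 we write $\nu=\ln(1/q)$. The letters $c,C$ denote positive constants that depend only on $\alpha,\beta,q$ and may change from line to line.

## 3. AN AUXILIARY MATRIX OF LOGARITHMIC DEGREE

Given a pair in $\mathcal F$ and a real vector $x\ne0$, put $x_j=B^jx$ and

$$m_{2j}=(Qx_j,x_j),\qquad m_{2j+1}=(Ax_j,x_j)=(Qx_{j+1},x_j).$$

These numbers are positive, and (2.3) gives $\kappa^{-1}m_{2j}\le m_{2j+1}\le m_{2j}$. By (2.1),

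$$m_{2j+2}=(Ax_j,x_{j+1})\le(1+\alpha)\sqrt{m_{2j+1}m_{2j+3}},\qquad m_{2j+1}\le(1+\beta)\sqrt{m_{2j}m_{2j+2}}.$$

Consequently, with $C_0=(1+\max(\alpha,\beta))^2$,

$$m_{p+1}\le C_0m_p,\qquad m_p\le C_0\kappa\, m_{p+1}\qquad(p\ge0). \tag{3.1}$$

EXAMPLE. For $Y=A_S+\alpha^2Q_S$, (2.1) and (2.3) give

$$\begin{aligned}(YBx,x)&\ge m_2-\alpha\sqrt{m_1m_3}+\alpha^2\big(m_1-\beta\sqrt{m_0m_2}\big)\\&\ge m_2+\alpha^2m_1-\alpha(1+\alpha\beta\sqrt\kappa)\sqrt{m_1m_2}.\end{aligned}$$

This formula of degree one is therefore admissible when $\alpha\beta\sqrt\kappa<1$. It combines the two choices of [17], and only the product of the asymmetries enters the condition. The general construction uses more of the $m_p$.

**THEOREM 3.1.** *Let $k(q)>\alpha\beta$ and $\kappa\ge2$. There is an admissible formula*

$$Y=\Big(\sum_{j,l=0}^{n-1}F_{jl}\,(B^T)^lQB^j\Big)_S \tag{3.2}$$

*of degree less than $2n$, with*

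$$2n\le\frac{\ln\kappa}{\nu}+C,\qquad \ln\operatorname{cond}Y\le\frac{(\ln\kappa)^2}{2\nu}+C\ln\kappa .$$

*If $A$ and $Q$ are symmetric, then $YB$ is SPD. For every pair in $\mathcal F$ and every $s\ge0$, each step of* ORTHOMIN$(s)$ *with this $Y$ multiplies $(Y\delta,\delta)$ by at most*

$$1-\frac{c}{\kappa(\ln\kappa)^2}.$$

*Proof.* We first prescribe the quadratic form $2(YBx,x)$ and then recover $Y$.

*Step 1: a divisibility criterion.* To a real array $(T_{jl})_{0\le j,l\le n}$ attach the form

$$T(x)=\sum T_{jl}(Qx_j,x_l)$$

and the *defects*

$$D_p=(-1)^{\lfloor p/2\rfloor}\sum_{j+l=p}(-1)^lT_{jl},\qquad 0\le p\le2n.$$

Suppose all defects vanish. Then $\sum T_{jl}\xi^j\zeta^l$ vanishes for $\zeta=-\xi$, so it equals $(\xi+\zeta)\sum_{j,l<n}F_{jl}\xi^j\zeta^l$, where

$$F_{jl}=T_{j+1,l}-T_{j+2,l-1}+\cdots=T_{j,l+1}-T_{j-1,l+2}+\cdots. \tag{3.3}$$

For the matrix (3.2) we then have

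$$2(YBx,x)=\sum F_{jl}\big[(Qx_{j+1},x_l)+(Qx_j,x_{l+1})\big]=T(x).$$

The form $m_p$ has $D_p=1$ and no other defect, so any defect can be removed by adding a multiple of $m_p$.

*Step 2: the form $T$.* Since $\alpha\beta<k(q)$, we can fix $\gamma$ with

$$\alpha\theta_0/\theta_1<\gamma<\theta_1/(\beta\theta_0). \tag{3.4}$$

Let $a_p=q^{p^2/2}\rho^p$, with $\rho>0$ and $n$ to be chosen. Put

$$v=\sum_{j=0}^n i^j\sqrt{a_{2j}}\,x_j,\qquad w=\sum_{j=0}^{n-1}i^j\sqrt{a_{2j+1}}\,x_j,$$

$$T_Q=\operatorname{Re}(Qv,v)-\beta^{-1}\operatorname{Im}(Qv,v),\qquad T_A=\operatorname{Re}(Aw,w)+\alpha^{-1}\operatorname{Im}(Aw,w).$$

Both forms are nonnegative by (2.2). Their arrays are read off from

$$\begin{aligned}(Qv,v)&=\sum i^{j-l}a_{j+l}\,q^{(j-l)^2/2}(Qx_j,x_l),\\ (Aw,w)&=\sum i^{j-l}a_{j+l+1}\,q^{(j-l)^2/2}(Qx_{j+1},x_l).\end{aligned} \tag{3.5}$$

Let $h=\min(p,2n-p)$, and let $\theta_0^{(h)},\theta_1^{(h)}$ be the sums defining $\theta_0,\theta_1$ restricted to $|r|\le h$. Using $(-1)^li^{j-l}=i^{j+l}$, we find that the $p$th defect of $T_Q+\gamma T_A$ is $-\eta_pa_p$, where

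$$\eta_p=\begin{cases}\gamma\,\theta_1^{(h)}/\alpha-\theta_0^{(h)},&p\text{ even},\\[2pt] \theta_1^{(h)}/\beta-\gamma\,\theta_0^{(h)},&p\text{ odd}.\end{cases}$$

Hence

$$T=T_Q+\gamma T_A+\sum_{p=0}^{2n}\eta_pa_pm_p \tag{3.6}$$

has no defects. We define $Y$ by (3.6), (3.3) and (3.2).

*Step 3: positivity.* We have $|\eta_p|\le C$. By (3.4) there are $\eta>0$ and an integer $h_0\ge1$, independent of $n$ and $\rho$, such that $\eta_p\ge\eta$ for $h_0\le p\le2n-h_0$. Let $S$ be the sum of $a_pm_p$ over this range.

For a small constant $\varepsilon\le\frac12$, take $\rho=C_0\kappa/(\varepsilon q^{h_0})$. Let $n$ be the least integer not less than $h_0$ for which $C_0\rho q^{2n-h_0}\le\varepsilon$. Then $2n\le(\ln\kappa)/\nu+C$. Since $a_{p+1}/a_p=\rho q^{p+1/2}$, (3.1) yields

$$a_pm_p\le\varepsilon\,a_{p+1}m_{p+1}\quad(p<h_0),\qquad a_{p+1}m_{p+1}\le\varepsilon\,a_pm_p\quad(p\ge2n-h_0).$$

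The terms $a_pm_p$ omitted from $S$ thus sum to at most $4\varepsilon S$. Fixing $\varepsilon$ small enough, we obtain

$$(YBx,x)\ge c\sum_{p=0}^{2n}a_pm_p. \tag{3.7}$$

So $YB$ is PR.

Next let $x(t)=e^{-tB}x$, which tends to zero as $t\to\infty$. By (3.1), $B$ has norm at most $C_0$ in the $Q_S$-norm. Since $a_0=1$, (3.7) gives

$$(Yx,x)=2\int_0^\infty(YBx(t),x(t))\,dt\ge c\,m_0\int_0^\infty e^{-2C_0t}dt.$$

Thus $Y\ge cQ_S$, and the formula is admissible. If $A$ and $Q$ are symmetric, then $(B^T)^lQ=QB^l$. In that case $YB$ is symmetric and hence SPD.

*Step 4: upper bounds.* By (3.5) and (3.6),

$$|T_{jl}|\le Ca_{j+l}\big(q^{(j-l)^2/2}+q^{(j-l-1)^2/2}\big).$$

Use the first series in (3.3) when $j\ge l$ and the second when $j<l$. This gives

$$|F_{jl}|\le Ca_{j+l+1}\,q^{(j-l)^2/2}=C\sqrt{a_{2j+1}a_{2l+1}}.$$

By (2.1) and the Cauchy–Schwarz inequality,

$$(Yx,x)\le Cn\sum_{j<n}a_{2j+1}m_{2j}. \tag{3.8}$$

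Now $m_{2j}\le C_0^{2n}m_0$ and $a_p\le\exp[(\ln\rho)^2/(2\nu)]$. Together with $Y\ge cQ_S$, this proves the bound on $\operatorname{cond}Y$.

Finally, apply (3.8) to $x$ and to $Bx$, and use (3.1) and (3.7). We get

$$(Yx,x)\le Cn\kappa\,(YBx,x),\qquad (YBx,Bx)\le Cn\,(YBx,x).$$

By the minimization property [17, Sec. 6], a step of ORTHOMIN$(s)$ reduces $(Y\delta,\delta)$ by at least $(YB\delta,\delta)^2/(YB\delta,B\delta)$. This is at least $c(Y\delta,\delta)/(\kappa n^2)$. ∎

The matrix (3.2) depends continuously on $(A,Q)$. It therefore satisfies both Conditions (a) and (b) of [17] for any family in $\mathcal F$ whose reference pair is symmetric.

We remark that $Y$ need not be applied afresh at each step. One can store the images of the pseudoresidual and of the retained directions under $B^0,\dots,B^n$, and update them by the ORTHOMIN recurrences. Each step then needs one new product with $B$, and $O((s+1)\ln\kappa)$ vectors are stored.

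## 4. A SYSTEM ON WHICH ALL SHORT FORMULAS FAIL

In this section and the next we use splitting matrices of the form

$$Q=I+\beta J,\qquad J^T=-J,\qquad J^2=-I. \tag{4.1}$$

Here $Q_S=I$ and $Q^{-1}=(I-\beta J)/(1+\beta^2)$. On such pairs, a formula of degree $d$ becomes a fixed linear combination of the *reduced words*

$$W=J^{e_m}X_mJ^{e_{m-1}}\cdots X_1J^{e_0},\qquad X_h\in\{A,A^T\},\quad e_h\in\{0,1\},\quad m\le d. \tag{4.2}$$

For a given vector $x$ we write

$$\Delta(W)=(WBx,x)+(Wx,Bx).$$

This is linear in $W$, and $\Delta(Y)=2(YBx,x)$ when $Y$ is symmetric. We seek to make $\Delta$ vanish on all short words. The first ingredient is a set of nodes on which a polynomial of low degree cannot distinguish well between the two half axes.

**LEMMA 4.1.** *Let $k'>k(q)$. There is an integer $r\ge1$, depending only on $q$ and $k'$, with the following property. If $\omega_j=\omega_0q^{-2j}$ with $\omega_0>0$, and $f$ is a complex polynomial of degree at most $n$, then the sums*

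$$P_\pm=\sum_{j=-r}^{n+r}q^{2j^2}|f(\pm\omega_j)|^2$$

*satisfy $|P_+-P_-|\le k'(P_++P_-)$.*

*Proof.* Write $f(\omega)=\sum_{l=0}^nf_l\,q^{l^2}(\omega/\omega_0)^l$. We may assume that $\sum|f_l|^2=1$. Then

$$q^{j^2}f(\pm\omega_j)=\sum_l(\pm1)^lf_l\,q^{(j-l)^2}.$$

Let $P_\pm^\infty$ be the sums extended over all integers $j$. By Parseval's identity they are the averages of $\Theta(\phi)^2$ and $\Theta(\phi+\pi)^2$ against the probability density $|\sum f_le^{il\phi}|^2/(2\pi)$. Both therefore lie in $[\Theta(\pi)^2,\Theta(0)^2]$, and (2.4) gives

$$|P_+^\infty-P_-^\infty|\le k(q)(P_+^\infty+P_-^\infty).$$

By the Cauchy–Schwarz inequality, $0\le P_\pm^\infty-P_\pm\le2\sum_{h>r}hq^{2h^2}$. This tends to zero as $r\to\infty$, uniformly in $n$ and $f$. ∎

**THEOREM 4.2.** *Let $k(q)<\alpha\beta$. There are constants $\alpha'<\alpha$, $c>0$ and $C_1\ge1$ with the following property. For all integers $1\le n\le\ell$ there exist real matrices $A,Q$ of order at most $Cn\ell$, with $Q$ of the form* (4.1), *and a unit vector $x$, such that:*

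(a) *$A$ has asymmetry at most $\alpha'$, $\|A\|\le1$, and $A_S\ge c\,q^{2n}\ell^{-2}I$;*

(b) *$\Delta(W)=0$ for every reduced word of degree at most $2n$;*

(c) *$|\Delta(W)|\le C_1^{m+1}q^{2n^2}$ for every reduced word of degree $m<\ell$.*

*Proof.* We first build a larger system in which $x$ is a sum of eigenvectors with purely imaginary eigenvalues and $\Delta$ vanishes identically. We then compress it to a subspace on which the coefficient matrix is PR, in such a way that short words do not detect the compression.

We work in a complex space, with adjoints in place of transposes. At the end it is regarded as a real space with inner product $\operatorname{Re}(\cdot,\cdot)$. This turns adjoints into transposes and (2.2) into (2.1).

*Step 1: the larger system.* Fix $\alpha'<\alpha$, $\tau\in(0,1)$ and $k'$ with $k(q)<k'<\alpha'\beta\tau$, and take $r$ from Lemma 4.1. The nodes are the numbers $\omega=\pm\omega_j$ for $-r\le j\le n+r$, where

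$$\omega_j=\omega_0q^{-2j},\qquad\omega_0=c_1\ell^{-2}q^{2(n+r)}.$$

The small constant $c_1\le1$ is fixed below. All nodes satisfy $|\omega|\le c_1\ell^{-2}$. To $\omega=\pm\omega_j$ we attach the weight $\chi_\omega=q^{j^2}\omega_j^{-1/2}$.

For each node take a copy of $\mathbb C^{2\ell+1}$ with orthonormal basis $g_0,\dots,g_{2\ell}$. On it define a Hermitian matrix $\Lambda$ by

$$(\Lambda v,v)=\tfrac14\sum_{h=1}^{2\ell}|v_{h+1}-v_h|^2,\qquad v_{2\ell+1}=0.$$

Then $0\le\Lambda\le I$ and $\Lambda g_0=0$. Summing differences gives

$$\sum_{h\ge1}|v_h|^2\le16\ell^2(\Lambda v,v). \tag{4.3}$$

Choose $\phi\in(0,\pi/2)$ with $\cos2\phi=\tau\operatorname{sgn}\omega$, and put

$$u_\omega=\cos\phi\;g_0-\frac{\sin\phi}{\sqrt\ell}\sum_{h=1}^{\ell}g_h,\qquad y_\omega=g_0+\frac{\cot\phi}{\sqrt\ell}\sum_{h=1}^{2\ell}g_h,\qquad R_\omega=I-2u_\omega u_\omega^*.$$

The vector $u_\omega$ has length one and is orthogonal to $y_\omega$. Hence $R_\omega$ is a reflection, and

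$$R_\omega y_\omega=y_\omega,\qquad(R_\omega g_0,g_0)=-\tau\operatorname{sgn}\omega,\qquad\Lambda y_\omega\in\operatorname{Sp}\{g_{2\ell}\},\qquad\|y_\omega\|\le C. \tag{4.4}$$

On the direct sum of these copies, let $\Lambda$ act blockwise and set

$$\tilde J=\bigoplus iR_\omega,\qquad\Omega=\bigoplus i\omega I,\qquad\tilde Q=I+\beta\tilde J,\qquad\tilde A=\tilde Q\Omega+\tfrac12\Lambda,\qquad x=\bigoplus\chi_\omega g_0.$$

We normalize $x$ at the end. A tilde on a word denotes its value in this system.

The matrix $\Omega$ is skew-Hermitian and commutes with $\tilde J,\tilde A,\tilde A^*$. Moreover $\tilde Bx=\Omega x$. Hence, for every word,

$$(\tilde W\tilde Bx,x)+(\tilde Wx,\tilde Bx)=0. \tag{4.5}$$

*Step 2: the compression.* Let $U$ consist of the vectors $v=\bigoplus v_\omega$ for which there is a polynomial $f$ of degree at most $n$ with

$$(v_\omega,y_\omega)=\chi_\omega f(\omega)\quad\text{at every node}.$$

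The subspace $U$ contains $x$, and by (4.4) it is invariant under $\tilde J$. Its orthogonal projector $\Pi$ therefore commutes with $\tilde J$. Let $A$, $J$ and $Q$ be the restrictions of $\Pi\tilde A$, $\tilde J$ and $\tilde Q$ to $U$.

For $v\in U$ write $v_\omega=\xi_\omega g_0+z_\omega$, where $\xi_\omega=(v_\omega,y_\omega)$. If $v_\omega'$ is the part of $v_\omega$ orthogonal to $g_0$, then $z_\omega=v'_\omega-(v'_\omega,y_\omega)g_0$. By (4.3) and (4.4),

$$\|z_\omega\|^2\le C\ell^2(\Lambda v_\omega,v_\omega). \tag{4.6}$$

Also $i\omega(\tilde Qg_0,g_0)=\beta\tau|\omega|+i\omega$. So, for any $\varepsilon>0$,

$$\big|i\omega(\tilde Qv_\omega,v_\omega)-(\beta\tau|\omega|+i\omega)|\xi_\omega|^2\big|\le\varepsilon|\omega||\xi_\omega|^2+C_\varepsilon|\omega|\,\|z_\omega\|^2.$$

If $c_1$ is small enough in terms of $\varepsilon$, the last term is at most $\varepsilon(\Lambda v_\omega,v_\omega)$.

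We now sum over the nodes. With $P_\pm$ as in Lemma 4.1, $P=P_++P_-$ and $E=(\Lambda v,v)$, we obtain

$$\operatorname{Re}(Av,v)\ge(\beta\tau-\varepsilon)P+(\tfrac12-\varepsilon)E,\qquad|\operatorname{Im}(Av,v)|\le(k'+\varepsilon)P+\varepsilon E.$$

Since $k'<\alpha'\beta\tau$, we can fix $\varepsilon$, and then $c_1$, so that

$$|\operatorname{Im}(Av,v)|\le\alpha'\operatorname{Re}(Av,v),\qquad \operatorname{Re}(Av,v)\ge c(P+E),\qquad \|\tilde A\|\le1.$$

By (4.6),

$$\|v\|^2\le2P/\omega_{-r}+C\ell^2E\le C\ell^2q^{-2n}(P+E).$$

This proves (a).

*Step 3: short words stay in $U$.* Let $\Pi'=I-\Pi$, and let $W$ be a reduced word of degree $m\le\ell$. In $\tilde W$ substitute

$$\tilde A=\tilde Q\Omega+\tfrac12\Lambda,\qquad \tilde A^*=-\tilde Q^*\Omega+\tfrac12\Lambda.$$

Then $\tilde Wx$ is a sum of $2^m$ vectors $\pm V\Omega^jx$ with $j\le m$. Each $V$ is a product of factors $\tilde J,\tilde Q,\tilde Q^*$ and of $m-j$ factors $\frac12\Lambda$, and $\|V\|\le(1+\beta)^m$.

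We claim that $V\Omega^jx\in U$ if $j\le n$. First, $\Omega^jx\in U$, with $f(\omega)=(i\omega)^j$. The factors $\tilde J,\tilde Q,\tilde Q^*$ preserve $U$. For each $h\ge\ell$ they also preserve the property that all coordinates of index greater than $h$ vanish, while a factor $\Lambda$ raises $h$ by at most one. Since $m\le\ell$, each factor $\Lambda$ acts on a vector $v$ whose coordinates of index $2\ell$ vanish. For such a vector, (4.4) gives $(\Lambda v_\omega,y_\omega)=0$ at every node, so $\Lambda v\in U$. This proves the claim.

Since $\|\Omega\|\le1$, it follows that

$$\Pi'\tilde Wx=0\quad(m\le n),\qquad\|\Pi'\tilde Wx\|\le(2+2\beta)^m\|\Omega^{n+1}x\|\quad(m\le\ell). \tag{4.7}$$

Furthermore $\|x\|^2\ge2/\omega_0$ and $\omega_0\le q^{2n}$. Therefore

$$\frac{\|\Omega^{n+1}x\|^2}{\|x\|^2}\le\omega_0^{2n+2}\sum_{j\in\mathbb Z}q^{2j^2-2j(2n+1)}=\theta_1\,\omega_0^{2n+2}q^{-(2n+1)^2/2}\le\theta_1q^{2n^2}. \tag{4.8}$$

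*Step 4: comparison of the two systems.* Let $W'$ be a reduced word of degree $p\ge1$. Write $\tilde W'=G_1\cdots G_p$, where each $G_h$ has degree one and norm at most one. Then

$$(W'x,x)=(G_1\Pi G_2\Pi\cdots\Pi G_px,x).$$

Substitute $\Pi=I-\Pi'$ and group the terms by the first and last occurrence of $\Pi'$. With

$$s_h=\Pi'(G_1\cdots G_h)^*x,\qquad t_j=\Pi'G_{j+1}\cdots G_px,$$

we get

$$(W'x,x)-(\tilde W'x,x)=-\sum_{0<h<p}(t_h,s_h)+\sum_{0<h<j<p}(G_{h+1}\Pi\cdots\Pi G_jt_j,s_h).$$

If $p\le2n+1$ and $h\le j$, then $h\le n$ or $p-j\le n$. In this case every term vanishes by (4.7). If $p\le\ell$, then (4.7) and (4.8) bound the right-hand side by $p^2(2+2\beta)^p\theta_1q^{2n^2}\|x\|^2$.

For a reduced word $W$ of degree $m$, the expression $WB+B^*W$ is a combination of four reduced words of degree $m+1$, with coefficients of modulus at most one. Comparison with (4.5) proves (b) and (c). ∎

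**COROLLARY 4.3.** *Let $k(q)<\alpha\beta$, and let $\kappa$ be sufficiently large. There are a pair in $\mathcal F$, of order $O((\ln\kappa)^2)$, and a vector $x\ne0$ such that $(YBx,x)=0$ whenever $Y$ is symmetric and is the value of a formula of degree at most*

$$\frac{\ln\kappa-2\ln\ln\kappa}{\nu}-C .$$

*The coefficients of the formula may depend on $A$, $Q$ and $x$.*

*Proof.* In Theorem 4.2 take $\ell=n$, with $n$ the largest integer such that $cq^{2n}n^{-2}\ge1/\kappa$. Apply (a) and (b). ∎

Suppose $\delta^{(0)}=x$, and let $Y$ be any SPD matrix of this kind. In the formulas of [17, Table 1], the first ORTHOMIN step length is zero. ORTHOMIN$(0)$ then never moves, and for $s\ge1$, including the untruncated procedure, the next direction vector vanishes. The first step of ORTHORES requires a division by zero.

The symmetry of $Y$ is essential. The choice $Z=Q$ makes both $Z$ and $ZB$ PR throughout $\mathcal F$. Hence the semiorthogonal procedures of [17, Secs. 4, 5] need only degree zero, although they carry no guarantee of error minimization.

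## 5. CONDITIONING OF THE AUXILIARY MATRIX

We now combine Theorem 4.2(c) with a bound on the coefficients of a formula whose values are bounded. Put

$$\varepsilon=\tfrac12\min(\alpha,1),\qquad t_0=\frac1{32d^2}.$$

**LEMMA 5.1.** *Let $d\ge1$ and $\kappa\ge32d^2$. Let $Y$ be a formula of degree at most $d$ such that $\|Y(A,Q)\|\le M$ for all pairs in $\mathcal F$ satisfying* (4.1). *For $0\le\sigma\le\varepsilon t_0/(1+\beta)$, expand*

$$Y(X-\sigma Q,Q)=\sum_W c_W\,W(X,J)$$

*in reduced words. Then $|c_W|\le e^6M(\varepsilon t_0)^{-m}$ for each word of degree $m$.*

*Proof.* Fix $J$ as in (4.1) and a real matrix $E$ with $\|E\|\le1$. For scalars $u,v\in[t_0,\frac14]$ let

$$A(u,v)=(u+v)I+\varepsilon(u-v)E-\sigma Q.$$

This differs from $(u+v)I$ by a matrix of norm at most $\varepsilon(u+v)$. Hence its asymmetry is at most $\varepsilon/(1-\varepsilon)\le\alpha$, and its symmetric part lies between $t_0I$ and $I$. So $(A(u,v),Q)\in\mathcal F$. The matrix polynomial $H(u,v)=Y(A(u,v),Q)$ therefore has norm at most $M$ on $[t_0,\frac14]^2$. Its degree in each variable is at most $d$.

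Bernstein's lemma [9] states that a polynomial of degree at most $d$ bounded by $M$ on $[-1,1]$ is bounded at any complex $z$ by $M\max_\pm|z\pm\sqrt{z^2-1}|^d$. The increasing affine map of $[t_0,\frac14]$ onto $[-1,1]$ carries the disk $|u|\le t_0$ into $|z+1|\le d^{-2}$. There the bound is at most $M(1+3/d)^d\le e^3M$.

Apply this in each variable to $(H(u,v)a,a')$, for arbitrary complex unit vectors $a,a'$. We obtain $\|H(u,v)\|\le e^6M$ for complex $|u|,|v|\le t_0$. Now

$$H(u,-u)=\sum_m(2\varepsilon u)^mY_m(E,J),\qquad Y_m=\sum_{\deg W=m}c_WW.$$

Cauchy's estimate gives

$$\|Y_m(E,J)\|\le e^6M(2\varepsilon t_0)^{-m}. \tag{5.1}$$

It remains to isolate a given word (4.2). Take $m+1$ copies of $\mathbb R^2$, numbered $0,\dots,m$, and let $J$ act as $J_0$ on each. Fix a unit vector $a\in\mathbb R^2$ and put $P_h=\frac12a(J_0^{e_{h-1}}a)^T$ for $1\le h\le m$. If $X_h$ is the untransposed letter, give $E$ the block $P_h$ in position $(h,h-1)$. Otherwise give it the block $P_h^T$ in position $(h-1,h)$. All other blocks are zero, so $\|E\|\le1$.

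A word of degree $m$ contributes to block $(m,0)$ only if it has the same letters $X_1,\dots,X_m$. If its exponents are $e'_h$, then that block, applied to $a$ and paired with $J_0^{e_m}a$, gives

$$2^{-m}\prod_{h=0}^m(J_0^{e'_h}a,J_0^{e_h}a).$$

This equals $2^{-m}$ for the given word and vanishes for all others. Hence $|c_W|\le2^m\|Y_m(E,J)\|$, and (5.1) completes the proof. ∎

**THEOREM 5.2.** *Let $k(q)<\alpha\beta$. If $Y$ is admissible and has degree at most $d$, where $d\ge1$ and $L=\ln(\kappa/d^2)\ge C$, then*

$$\ln\operatorname{cond}Y\ge\frac{L^2}{2\nu}-CL\ln L .$$

*Proof.* We may assume that $M=\operatorname{cond}Y$ is finite. The family $\mathcal F$ is closed under direct sums, and formulas respect direct sums. After multiplying $Y$ by a constant, we therefore have $Q_S\le Y\le MQ_S$ throughout $\mathcal F$.

For an integer $n\ge1$ to be chosen, let $\ell$ be the least integer not less than $n$ with $2^{-\ell}\le q^{2n^2}$. Thus $\ell\le Cn^2$. Take $A,Q,x$ from Theorem 4.2.

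Let $\eta=c\,q^{2n}n^{-4}$. By part (a) of that theorem, we can take $c$ so small that

$$A_S\ge2\eta I,\qquad(\alpha-\alpha')A_S\ge(\alpha+\beta)\eta I.$$

By (2.2), the matrix $A-\eta Q$ then has asymmetry at most $\alpha$. Its symmetric part lies between $\eta I$ and $I$. Put

$$t=\frac{\varepsilon t_0}{8C_1(1+\beta)},$$

and choose $n$ as large as possible subject to $t\eta\ge1/\kappa$. Since $t$ is a constant multiple of $d^{-2}$,

$$2n\nu=L-O(\ln L). \tag{5.2}$$

The pair $(t(A-\eta Q),Q)$ belongs to $\mathcal F$. Let $Y'$ be the value of the formula at this pair. Then $Y'\ge I$ and $Y'(B-\eta I)$ is PR, so

$$\Delta(Y')=2(Y'Bx,x)\ge2\eta. \tag{5.3}$$

On the other hand, Lemma 5.1 with $X=tA$ and $\sigma=t\eta$ expresses $Y'$ as a combination of reduced words in $A$ and $J$. The coefficient of a word of degree $m$ has modulus at most $e^6M(8C_1)^{-m}$, and there are $2\cdot4^m$ such words. For $m<\ell$ we use Theorem 4.2(c). For $m\ge\ell$ we use $|\Delta(W)|\le2$, which holds because $\|W\|,\|B\|\le1$. The result is

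$$\Delta(Y')\le CM\big(q^{2n^2}+2^{-\ell}\big)\le CMq^{2n^2}.$$

With (5.3) this gives $M\ge c\,n^{-4}q^{2n-2n^2}$. The theorem now follows from (5.2). ∎

In particular, if $\operatorname{cond}Y$ is bounded by a fixed power of $\kappa$, then $L\le O(\sqrt{\ln\kappa})$. That is,

$$d\ge\sqrt\kappa\,\exp\big(-O(\sqrt{\ln\kappa})\big).$$

Up to a factor $\kappa^{o(1)}$, a single application of such a formula then takes at least as many products as the classical bound allows for an entire conjugate-gradient solution, to fixed accuracy, of a symmetric problem with the same $\kappa$. We do not claim that Theorem 5.2 is sharp when $d$ is a positive power of $\kappa$.

## 6. APPLICATION TO BLOCK ITERATIVE METHODS

For a specific basic method, a formula may also use the pieces of the splitting, as the choices in [17, Sec. 9] do. We show that the degree bound persists for two such methods.

Fix $0<\alpha<1$. Let $\mathcal G(\alpha,\kappa)$ consist of the red-black matrices

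$$A=\begin{pmatrix}D_R&H\\K&D_B\end{pmatrix}=D-C_L-C_U$$

that have asymmetry at most $\alpha$ and satisfy $A_S\ge2\kappa^{-1}D_S$. Here $D=\operatorname{diag}(D_R,D_B)$ is block diagonal with blocks of order two, and $-C_L$, $-C_U$ are the lower and upper off-diagonal parts.

A *splitting formula* is a real linear combination of words in $D^{\pm1},D_S^{-1},C_L,C_U$ and their transposes. Its degree counts the letters $C_L,C_U,C_L^T,C_U^T$.

### *The Block Jacobi Method*

For the point Jacobi method and a PR matrix, the diagonal of $A$ satisfies (1.2) [17, Sec. 9]. Blocks of order two are enough to rule out every formula of bounded degree.

**THEOREM 6.1.** *For fixed $0<\alpha<1$ and $Q=D$, the least degree of a splitting formula satisfying* (1.2) *throughout $\mathcal G(\alpha,\kappa)$ is*

$$(1+o(1))\frac{\ln\kappa}{\mu(\alpha^2)}\qquad(\kappa\to\infty).$$

*Proof.* By (2.2), $D$ has asymmetry at most $\alpha$. The matrix $2D_S-A_S$ is congruent to $A_S$ by $\operatorname{diag}(I,-I)$, so it is SPD. Thus $(A,2D)\in\mathcal F(\alpha,\alpha,\kappa)$, and Theorem 2.1(i) gives the upper bound.

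For the lower bound let $k(q)<\alpha^2$, and choose $\beta<\alpha$ with $k(q)<\alpha\beta$. Let $A_0,Q_0,x$ be given by Theorem 4.2 with $\ell=n$, and put $B_0=Q_0^{-1}A_0$. In a suitable orthonormal basis $Q_0$ is block diagonal with blocks $I+\beta J_0$. For a small constant $t>0$ let

$$A=\begin{pmatrix}Q_0&tA_0-Q_0\\tA_0-Q_0&Q_0\end{pmatrix},\qquad\hat x=\begin{pmatrix}x\\x\end{pmatrix}.$$

This matrix is orthogonally similar to $\operatorname{diag}(tA_0,\,2Q_0-tA_0)$. Its asymmetry is at most $\alpha$ once $(2\beta+t)/(2-t)\le\alpha$. Also $D_S=I$ and $A_S\ge cq^{2n}n^{-2}I$. Hence $A\in\mathcal G(\alpha,\kappa)$ for some $n$ with $2n=(1-o(1))(\ln\kappa)/\nu$. Moreover,

$$Q^{-1}A\hat x=t\begin{pmatrix}B_0x\\B_0x\end{pmatrix}. \tag{6.1}$$

Let $Y$ be a symmetric value of a splitting formula of degree at most $2n$. The sum $Y_0$ of its four blocks is symmetric, and it is a formula in $A_0,Q_0$ of degree at most $2n$. By (6.1) and Theorem 4.2(b),

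$$(YQ^{-1}A\hat x,\hat x)=t(Y_0B_0x,x)=0.$$

Letting $k(q)$ increase to $\alpha^2$ completes the proof. ∎

### *The Block Symmetric Gauss–Seidel Method*

This is the block SSOR method with relaxation factor one, so that $Q=(D-C_L)D^{-1}(D-C_U)$. For red-black matrices, $Q$ and $Q^{-1}$ are splitting formulas of degree two. So is the block analogue of the auxiliary matrix proposed in [17, (9.10)].

**THEOREM 6.2.** *Fix $0<\alpha<1$. For all large $\kappa$ there is a matrix $A\in\mathcal G(\alpha,\kappa)$ for which, with this $Q$, some matrix $Y$ satisfies* (1.2), *but every splitting formula that does so has degree at least $(1-o(1))(\ln\kappa)/\mu(\alpha^2)$.*

*Proof.* With $A_0,Q_0,\hat x$ as in the preceding proof, take

$$A=\begin{pmatrix}Q_0&-Q_0\\tA_0-Q_0&Q_0\end{pmatrix}.$$

For a complex vector $z$ with components $v+w$ and $v$,

$$(Az,z)=(Q_0w,w)+t(A_0v,v)+t(A_0w,v).$$

Since $\|A_0\|\le1$ and $A_0$ has asymmetry less than one, the last term has modulus at most

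$$2t\|w\|\,[\operatorname{Re}(A_0v,v)]^{1/2}\le\sqrt t\,\big[\|w\|^2+t\operatorname{Re}(A_0v,v)\big].$$

Both $\beta$ and $\alpha'$ are less than $\alpha$. So for a small constant $t$, the matrix $A$ has asymmetry at most $\alpha$ and $A_S\ge cq^{2n}n^{-2}I$.

Direct multiplication gives

$$Q\binom vv=\binom0{Q_0v},\qquad A\binom vv=\binom0{tA_0v},\qquad Q\binom v0=A\binom v0.$$

The eigenvalues of $Q^{-1}A$ are therefore $1$ and those of $tB_0$. They all have positive real part, so some $Y$ satisfies (1.2). The same relations give (6.1), and the lower bound follows as in Theorem 6.1. ∎
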